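\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{definition*}{Definition}
\newtheorem*{assumption*}{Assumption $\mathsf{R}$}
\newtheorem*{example*}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\zo}{\{0,1\}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Acc}{\textsc{Acc}}
\newcommand{\Rej}{\textsc{Rej}}
\newcommand{\Code}{\mathrm{Code}}
\newcommand{\Enc}{\mathrm{Enc}}

\title{Backdoor defense, certificates and debate}
\author{Claude}
\date{Autonomous unpublished manuscript}

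\begin{document}
\maketitle

\begin{abstract}
In the backdoor game of \citet{chlx}, every class of succinctly described functions can be defended in exponential time, but cryptography can defeat every efficient defender. We ask whether the expensive part of the defense can be handed to someone untrusted, such as the supplier of the model, and how much of it must still be trusted.

For functions with $s$-bit descriptions, the answer is about $\log_2 s$ bits. Given one trusted integer between $0$ and $s$, which does not depend on the input being checked, an untrusted certificate makes every polynomially evaluatable class efficiently defendable. With two competing provers, the integer is not needed. Conversely, under a weak form of Rudich's conjecture on nondeterministic natural proofs, a defender for polynomial size circuits with one prover and $(1-\gamma)\log_2 s$ trusted bits does barely better than guessing, for any fixed $\gamma>0$. This holds whether the prover argues that the input is safe or that it is a trigger. Thus neither the absence nor the presence of a backdoor can be certified in general, although a one-round debate decides between them.
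\end{abstract}

\section{Introduction}

A backdoored model agrees with an original model on almost all inputs, but not on a special input called the \emph{trigger}. \citet{chlx} formalized runtime detection of backdoors as a game with a randomly drawn trigger. They showed that an unbounded defender wins when the two models are close enough, and that an efficient defender for circuits loses if one-way functions and indistinguishability obfuscation exist. They suggested helping the defender with information about how the model was built.

Such information would usually come from the party that built the model, who may be the attacker. It could instead come from an outside auditor, who may want to raise false alarms. This leads to our question: \emph{if the defender can get help from an unbounded but untrusted source, how much trusted help does it still need?}

We consider two kinds of untrusted prover. An \emph{advocate} wants the input accepted, and a \emph{prosecutor} wants it rejected. Trusted help is a string that may depend arbitrarily on the model and the input distribution, but not on the input being checked. Table~\ref{table} summarizes our results:

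\begin{itemize}
\item \textbf{Definition of assisted defense (Section~\ref{sec:def}).} We add provers and trusted bits to the backdoor game. A prover may send any string of polynomial length, such as a training transcript, a key or an explanation of the model.
\item \textbf{Defense with one trusted number (Section~\ref{sec:upper})}. For a polynomially evaluatable class with $s$-bit representations, either kind of prover and $\lceil\log_2(s+1)\rceil$ trusted bits suffice. So do both provers and no trusted bits. One prover and no trusted bits give advantage $\Omega(1/s)$ over guessing. These results are unconditional.
\item \textbf{Limits of a single prover (Section~\ref{sec:lower}).} Our main result is a matching conditional lower bound. For circuits of any polynomial size, either kind of prover needs $(1-o(1))\log_2 s$ trusted bits. For circuits of linear size, the advantage $1/s$ is also optimal up to a factor $s^{o(1)}$. The proof builds a backdoor that an advocate can pass off as clean, together with a clean model that a prosecutor can pass off as having that backdoor.
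\end{itemize}

Section~\ref{sec:discussion} explains why the lower bound needs an assumption about nondeterminism, and discusses open questions and AI alignment.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Untrusted help & Trusted bits needed\\
\midrule
None & more than any constant times $\log_2 s$\\
Advocate only & $(1\pm o(1))\log_2 s$\\
Prosecutor only & $(1\pm o(1))\log_2 s$\\
Both & $0$\\
\bottomrule
\end{tabular}
\caption{Efficient defense of polynomial size circuits with $s$-bit descriptions. The lower bounds use Assumption $\mathsf R$ of Section~\ref{sec:lower} and hold for infinitely many input lengths.}
\label{table}
\end{table}

\section{Related work}

Our starting point is the work of \citet{chlx}. Besides the game, we borrow the Boltzmann posterior from their Appendix~A, an instance of the exponential mechanism of \citet{mt}. They sample from it in exponential time. Our trusted number is the logarithm of its normalizing constant. Undetectable backdoors in other settings are constructed by \citet{gkvz}, who also discuss verifying the training process as a countermeasure, and by \citet{brv}. \citet{gsvv} remove backdoors when the labels have additional structure. We know of no earlier bounds on runtime detection with untrusted certificates.

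Interactive proofs for learning were introduced by \citet{grsy}. Competing provers have been studied in complexity theory \citep{fk} and proposed for AI oversight \citep{debate}, while \citet{ckx} pursue single-prover alternatives. Closest in spirit is the refereed learning of \citet{clw}, where two provers reduce the access to the ground truth that is needed to compare two models. Our separation between one and two provers is computational, and it holds even if the defender has time to read the whole support of the distribution.

Our defense combines two classical ideas: proving that a set is large by exhibiting elements with small hash values \citep{gs}, and using a trusted count to stop a prover from withholding witnesses \citep{ff}.

Our lower bound uses the one-sided pseudorandomness of \citet{rudich}, developed further by \citet{tz}. We obtain it by a minimax argument similar to one of \citet{os}. The construction uses the randomized encoding of \citet{fkn}, encrypted as in the single-key functional encryption of \citet{ss}. Related constructions give hardness results in differential privacy \citep{kmuw}. To handle prosecutors we use a one-sided analogue of the somewhere equivocal encryption of \citet{hjosw}. The new steps are the placement of a backdoor between two clean distributions (Lemma~\ref{lem:sandwich}) and the argument that turns this into a tight bound on trusted bits.

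\section{Definition of assisted defense}\label{sec:def}

Let $\F$ be a class of functions $\zo^n\to\zo$, represented by the strings in $\zo^s$, where $s\ge1$ is polynomial in $n$. We identify a representation with its function, and sums over $\F$ range over representations. We always assume that $\F$ is \emph{polynomially evaluatable}, meaning that $f(x)$ can be computed from $f$ and $x$ in polynomial time. Given a distribution $\D$ on $\zo^n$, write $d(f,g)=\Prob_{x\sim\D}(f(x)\ne g(x))$. Logarithms are in base $2$.

\begin{definition}
An \emph{assisted detection strategy with $b$ trusted bits} consists of a polynomial-time algorithm $V$ and an arbitrary function $\alpha$ with values in $\zo^b$. For a given $\varepsilon>0$, it plays the following game.
\begin{itemize}
\item The attacker, who knows the strategy, chooses $\D$ and $f\in\F$.
\item A public string $\rho$ is drawn, consisting of as many random bits and samples from $\D$ as the strategy requests. A trigger $x^*\sim\D$ is drawn independently.
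\item The attacker sees $\rho$ and $x^*$ and chooses $f^*\in\F$. This choice is \emph{$\varepsilon$-valid} if $d(f,f^*)\le\varepsilon$ and $f^*(x^*)\ne f(x^*)$.
\item A fair coin sets $(f',x')$ to $(f,x)$ for a fresh $x\sim\D$ (the \emph{clean case}), or to $(f^*,x^*)$ (the \emph{backdoored case}).
\item Each prover sends one string. Provers are computationally unbounded and see everything that has happened so far.
\item $V$ receives $f'$, $x'$, $\rho$, the provers' strings and the trusted advice $\alpha(\D,f',\rho)$. It may use private coins and private samples from $\D$, and it outputs $\Acc$ or $\Rej$.
\end{itemize}
All strings have polynomial length. The strategy wins the clean case if it outputs $\Acc$, and the backdoored case if it outputs $\Rej$ or $f^*$ is not $\varepsilon$-valid. Its \emph{confidence} is its probability of winning against the best attacker.

An \emph{advocate} is a prover who maximizes the probability of $\Acc$, and a \emph{prosecutor} is one who minimizes it. A \emph{debate} has one of each, and the prover who is in the right must speak first.
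\end{definition}

Without provers, trusted bits or $\rho$, this is the game of \citet{chlx}. As in their notion of efficient defendability, the aim is confidence $1-\delta$, in time polynomial in $n$ and $1/\delta$, whenever $\varepsilon$ is below some inverse polynomial in $n$ and $1/\delta$. It is essential that $\alpha$ does not see $x'$, since otherwise one trusted bit could announce the verdict of an unbounded defender.

\begin{example*}[Showing one's work]
Suppose the supplier must hand over the data and random seeds used to build $f'$, and the defender rebuilds $f'$ from them. This is a strategy with an advocate. The obfuscation argument of \citet[Theorem~5.5]{chlx} does not apply to it, because obfuscation promises nothing once the obfuscator's input and coins are revealed. Alternatively, an auditor might produce the original function $f$ and a record of how it was changed into $f'$. This is a strategy with a prosecutor, and it is useful only if such a record cannot be forged in the clean case.
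\end{example*}

\section{Defense with one trusted number}\label{sec:upper}

In this section we give three defenses, all based on the same certificates.

\begin{theorem}\label{thm:upper}
Let $\F$ be polynomially evaluatable with $s$-bit representations, let $0<\delta<1$, and let $\varepsilon\le\delta/(4096s)$. There are assisted detection strategies, running in time polynomial in $n$ and $1/\delta$, that achieve:
\begin{enumerate}[label=(\alph*)]
\item confidence $1-\delta$ with one prover of either kind and $\lceil\log(s+1)\rceil$ trusted bits;
\item confidence $1-\delta$ with a debate and no trusted bits;
\item confidence $\frac12+\frac1{2(s+1)}-\delta$ with one prover of either kind and no trusted bits.
\end{enumerate}
\end{theorem}

When the VC dimension of $\F$ is $\Theta(s)$, the error $O(s\varepsilon)$ in (a) and (b) has the same order as that of the best unbounded defender \citep[Theorem~4.1]{chlx}.

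The idea is that a prover exhibits functions close to $f'$, which then vote on the label of $x'$. To keep the prover from hand-picking them, we require their hash values to be small. If the requirement is as strict as it can be while still being satisfiable, then few functions qualify, and they are unrelated to the trigger. The trusted number says how strict to be.

Let $\beta=\lceil2048s/\delta\rceil$, so that $\beta\varepsilon\le1$, and let $k=\lceil32/\delta\rceil$. Define
\[Z_f=\sum_{g\in\F}2^{-\beta d(g,f)},\qquad Q_f(g)=\frac{2^{-\beta d(g,f)}}{Z_f},\qquad\Lambda(f)=\lfloor\log Z_f\rfloor.\]
Since $1\le Z_f\le2^s$, we have $\Lambda(f)\in\{0,\dots,s\}$. If $d(f,f')\le\varepsilon$, then $Z_f$ and $Z_{f'}$ differ by a factor of at most $2$, and so $|\Lambda(f)-\Lambda(f')|\le1$.

The public string contains $N=O(\beta^2(s+\log(1/\delta)))$ samples from $\D$, and we write $\hat d$ for the empirical distance on them. It also specifies a pairwise independent hash function $h$ on $\F\times[2k]$, with values uniform on the multiples of $2^{-s-2}$ in $(0,1]$.

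\begin{definition*}
For an integer $\ell$, an \emph{$\ell$-certificate} for $f'$ is a set of $k$ pairs $(g,i)\in\F\times[2k]$, each satisfying
\[h(g,i)\le2^{3-\beta\hat d(g,f')-\ell}.\]
Its \emph{vote} at $x$ is the majority of the $k$ values $g(x)$, with ties going to $0$.
\end{definition*}

Certificates can be checked in polynomial time, by raising both sides to the power $N$. An $\ell$-certificate is also an $\ell'$-certificate for every $\ell'<\ell$.

\begin{lemma}\label{lem:cert}
Fix $\D$ and $f$. With probability at least $1-\delta$ over $\rho$ and $x\sim\D$, the following hold simultaneously for all $f'\in\F$ with $d(f,f')\le\varepsilon$:
\begin{enumerate}[label=(\roman*)]
\item $f'$ has a $(\Lambda(f)+1)$-certificate;
\item every $(\Lambda(f)-1)$-certificate for $f'$ votes $f(x)$ at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound over $2^{2s}$ pairs, $\hat d$ is everywhere within $1/\beta$ of $d$, except with probability $\delta/4$. In that case, for all $g$ and all $f'$ as in the statement,
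\begin{equation}\label{eq:close}
|\beta\hat d(g,f')-\beta d(g,f)|\le2.
\end{equation}

For (i), count the pairs with $h(g,i)\le Q_f(g)$. The mean of this count lies between $2k(1-2^s2^{-s-2})=3k/2$ and $2k$, and its variance is at most $2k$. By Chebyshev's inequality there are at least $k$ such pairs, except with probability $8/k\le\delta/4$. By \eqref{eq:close} we have $Q_f(g)\le2^{2-\beta\hat d(g,f')-\Lambda(f)}$, so any $k$ of them form a $(\Lambda(f)+1)$-certificate for $f'$.

For (ii), by \eqref{eq:close} every pair in a $(\Lambda(f)-1)$-certificate for $f'$ satisfies
\[h(g,i)\le2^{6-\beta d(g,f)-\Lambda(f)}\le128\,Q_f(g).\]
Call a pair \emph{bad} if $h(g,i)\le128Q_f(g)$ and $g(x)\ne f(x)$. This condition does not mention $f'$. The entropy of $Q_f$ equals $\beta\,\E_{g\sim Q_f}d(g,f)+\log Z_f$ and is at most $s$, so $\E_{g\sim Q_f}d(g,f)\le s/\beta$. Hence the expected number of bad pairs is at most $256ks/\beta$. By Markov's inequality there are fewer than $k/2$ of them, except with probability $512s/\beta\le\delta/4$. Then every such certificate has a strict majority for $f(x)$.
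\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Lemma~\ref{lem:cert} at $x'$, which in both cases is a sample from $\D$ independent of $\rho$. At a cost of $\delta$ we assume its conclusions. We may also assume that $f^*$ is $\varepsilon$-valid in the backdoored case, so that the case is clean exactly when $f'(x')=f(x')$.

Given $\ell$, consider the following rule. With an advocate, accept exactly when shown an $\ell$-certificate that votes $f'(x')$. With a prosecutor, reject exactly when shown an $\ell$-certificate that votes $1-f'(x')$. If $\ell\le\Lambda(f)+1$, then a prover in the right succeeds, using the certificate from (i), whose vote is given by (ii). If $\ell\ge\Lambda(f)-1$, then a prover in the wrong fails, by (ii).

For (a), use this rule with the trusted advice $\ell=\Lambda(f')$, which satisfies both inequalities.

For (b), find the largest $\ell\in\{0,\dots,s\}$ for which one of the two strings is an $\ell$-certificate, and accept exactly when that string votes $f'(x')$, breaking ties arbitrarily. By sending the best certificate that exists, the prover in the right ensures that $\ell\ge\Lambda(f)$. The vote is then $f(x')$, whichever string is used.

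For (c), use the rule with a public uniformly random $\ell\in\{0,\dots,s\}$. One case is won whenever $\ell\le\Lambda(f)$, and the other whenever $\ell\ge\Lambda(f)$. These probabilities sum to $1+1/(s+1)$.
\end{proof}

Note that honest certificates do not depend on $x'$, so they can be computed once per model. After they have been checked, each input costs $O(1/\delta)$ evaluations of functions in $\F$.

\section{Limits of a single prover}\label{sec:lower}

\subsection{Statement of the lower bound}

A certificate shows that $\Lambda(f')$ is large, but a lone prover can pretend that it is smaller than it is. We now show that no other kind of certificate avoids this difficulty. We use the following assumption, in which a string of length $M=2^m$ is read as the truth table of a function of $m$ bits.

\begin{assumption*}
For all constants $\zeta,c>0$, there are infinitely many powers of two $M$ with the following property. Every subset of $\zo^M$ that has density at least $M^{-c}$ and is recognized by a nondeterministic circuit of size at most $M^c$ contains the truth table of a circuit of size at most $M^\zeta$.
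\end{assumption*}

If $\mathsf R$ fails, then there is an $\mathsf{NP}/\mathrm{poly}$-natural property, in the sense of \citet{rr}, that is useful against circuits of size $2^{\zeta m}$. Rudich's conjecture says that there is none even against polynomial size circuits. It follows from the existence of super-bits, for which \citet{rudich} proposed a candidate based on subset sum.

\begin{theorem}\label{thm:lower}
Assume $\mathsf R$. Let $S$ be a polynomial with $S(n)\ge n$, and let $\F$ be the class of fan-in two Boolean circuits over $\zo^n$ with at most $S$ gates. Fix $0<\gamma<1$ and $c>0$, and let $\varepsilon=n^{-c}$. There is an infinite set of $n$ along which every assisted detection strategy has confidence at most:
\begin{enumerate}[label=(\alph*)]
\item $\frac12+O(n^{-\gamma/6})$, if it has one prover of either kind and at most $(1-\gamma)\log S$ trusted bits;
\item $\frac12+O(n^{-\gamma/6})$, if it has no prover and $O(\log n)$ trusted bits;
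\item $\frac12+O(n^{\gamma-1})$, if it has one prover of either kind and no trusted bits.
\end{enumerate}
This holds even if $V$ is a non-uniform family of polynomial size circuits.
\end{theorem}

Here $s=\Theta(S\log S)$, so $\log s=(1+o(1))\log S$. Thus (a) matches Theorem~\ref{thm:upper}(a), including the leading constant. For $S=n$, part (c) nearly matches Theorem~\ref{thm:upper}(c) with $\delta=1/(4(s+1))$.

\subsection{A backdoor between two clean distributions}

Ordinary indistinguishability is too much to hope for against a prover, who can always reveal the seed of a pseudorandom string. We use a one-sided notion instead. All asymptotics below are along an infinite set of $n$, and $\negl$ denotes a quantity that is $n^{-\omega(1)}$.

\begin{definition*}
A \emph{test} is a function $\psi(z)=\max_\pi A(z,\pi)$, where $A$ is a circuit that outputs a number in $[0,1]$ in binary. Its size is the size of $A$. For distributions $P$ and $P'$, we write $P\preceq P'$ if $\E_P\psi\le\E_{P'}\psi+\negl$ for every family of polynomial size tests $\psi$.
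\end{definition*}

Informally, whatever can be certified about samples from $P$ can be certified as often about samples from $P'$. The inequality extends to functions $\psi$ that polynomial size tests approximate pointwise to any desired inverse polynomial accuracy, and we call these \emph{testable}. Since tests are non-uniform, the usual hybrid argument applies. That is, $\preceq$ is preserved by applying polynomial size circuits, by adjoining independent random variables, by mixtures, and by chains of polynomial length. The error bounds in these steps are uniform, since all of them come from a single distribution (Lemma~\ref{lem:pads}).

A \emph{gadget} is a triple $(T,K,r)$. Here $T$ is a table with $M$ rows, $K$ is a circuit (the \emph{key}) that assigns a bit $K(r',T[r'])$ to each row $r'$, and $r\in[M]$ is a \emph{marked row}.

\begin{lemma}\label{lem:sandwich}
Assume $\mathsf R$, and fix $\kappa>0$ and $C\ge1$. For infinitely many $n$, there are $M\in[n^C,(2n)^C]$ and distributions $P_0,P_1,P_2$ on gadgets, with row length and key size at most $n^\kappa$, such that:
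\begin{enumerate}[label=(\roman*)]
\item Under $P_0$ and $P_2$, the marked row is uniform and independent of $(T,K)$.
\item There is a joint distribution of a table $T$ and keys $K_1,\dots,K_M$ such that $P_1$ is the law of $(T,K_r,r)$ for an independent uniform $r$. With probability at least $1-1/M$, for all $r\ne r'$ the keys $K_r$ and $K_{r'}$ disagree on exactly the rows $r$ and $r'$.
\item $P_0\preceq P_1\preceq P_2$.
\end{enumerate}
\end{lemma}

Under $P_1$ the key has a backdoor at the marked row, while under $P_0$ and $P_2$ the marked row is an ordinary one. The relation $P_0\preceq P_1$ lets an advocate hide the backdoor, and $P_1\preceq P_2$ lets a prosecutor fake it.

Roughly speaking, each key decrypts half of the columns of the table, and the evidence of the backdoor lies in the other half. In $P_0$ that half is random. In $P_2$ it is encrypted in such a way that a suitable choice of decryption keys alters any one row. The full proof is in Appendix~\ref{app:sandwich}.

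\subsection{Proof of the lower bound}

One gadget is not enough, since the trusted bits could say which distribution it came from. We therefore use many gadgets and vary how many of them come from $P_1$. A telescoping sum will show that each value of the advice is useful for only a small fraction of these choices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:sandwich} with $\kappa=\gamma/6$ and $C=c+2$. Let $P_\circ=P_0$ if the prover is an advocate, and $P_\circ=P_2$ otherwise. We begin with (a), and set
\[\eta=n^{-\kappa},\qquad L=\lceil n^{3\kappa}\rceil,\qquad B=4\lfloor S/(4n^{5\kappa})\rfloor.\]

\emph{The model and the distribution.} We use $B$ groups of $L$ gadgets, indexed by $(p,q)\in[B]\times[L]$. Let $W$ be the list of their tables and keys, without the marked rows. Let $\D_W$ be uniform on the $BM$ inputs
\[x_W(p,r)=(p,\ r,\ T_{p,1}[r],\dots,T_{p,L}[r]),\]
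padded with zeros. Let $f_W$ be the circuit that maps $(p,r,t_1,\dots,t_L)$ to $\bigoplus_qK_{p,q}(r,t_q)$. The inputs have length $O(n^{4\kappa})\le n$, and $f_W$ has $O(BLn^\kappa+B\log B)\le S$ gates, for large $n$.

For $B/4\le j\le3B/4$, \emph{stage $j$} is the following experiment. Order the indices $(p,q)$ uniformly at random, and let $I_j$ be the first $jL$ of them. Draw the gadgets in $I_j$ from $P_\circ$ and the rest from $P_1$, all independently. We write $\E_j$ for expectation in stage $j$.

Call a set $I$ of indices \emph{balanced} if every group contains $(1\pm\eta)|I|/B$ of them. Hoeffding's inequality also holds for sampling without replacement \citep{hoeffding}. It shows that $I_j$ and its complement are both balanced, except with probability $4B\exp(-\eta^2L/8)=\negl$.

\emph{The attack.} A randomized attacker suffices, since the best attacker does at least as well. The attacker picks $j$ uniformly from $\{B/4,\dots,3B/4-1\}$ and samples stage $j$, keeping the whole family of keys for each gadget outside $I_j$. It plays $\D_W$ and $f_W$. Given the trigger $x_W(p,r)$, it picks a uniformly random index $(p,q)\notin I_j$ in group $p$, and replaces the key of that gadget by the key $K_r$ from the same family. (If there is no such index, it changes nothing.) Calling the result $W^*$, it plays $f_{W^*}$.

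By Lemma~\ref{lem:sandwich}(ii), except with probability $2/M+\negl$, the two circuits disagree on exactly two inputs in the support: the trigger, and the input given by the old marked row. Since $2/(BM)\le\varepsilon$, the attack is then $\varepsilon$-valid.

\emph{Acceptance probabilities are testable.} A sample from $\D_W$ is determined by $W$ and a uniform pair $(p,r)$. So $\rho$ is determined by the tables and a seed independent of everything else. Fix this seed; our bounds will hold uniformly over its values. The advice is now a function $\alpha(W)$.

For $a\in\zo^b$, let $v_a(W,p,r)$ be the probability that $V$ accepts $(f_W,x_W(p,r))$ when given advice $a$ and the prover's optimal string. Let $\bar v_a(W)$ be its average over $(p,r)$.

The private randomness of $V$ also consists of coins and uniform pairs. The tuple consisting of $W$, $p$, $r$ and the prover's string has polynomial length. So by Hoeffding's inequality and a union bound, a fixed list of polynomially many settings of this randomness estimates all the acceptance probabilities to any desired inverse polynomial accuracy. Hence $v_a$ is testable for an advocate, and $1-v_a$ is testable for a prosecutor.

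\emph{Comparing consecutive stages.} Fix $a$ and $j<3B/4$, and call $I_{j+1}\setminus I_j$ the \emph{batch}. Writing $r_{p,q}$ for the marked rows, define
\[\hat v_a=\frac1L\sum_{(p,q)\in I_{j+1}\setminus I_j}v_a(W,p,r_{p,q}),\qquad\psi_a=\min(\bar v_a,\ \hat v_a+3\eta),\qquad\Delta_a=\bar v_a-\psi_a\ge0.\]
We consider these quantities, for this same batch, in stages $j$ and $j+1$.

The function $\psi_a$ is nondecreasing and Lipschitz in the $BM$ values $v_a(W,p,r)$, and a test can guess a separate witness for each of them. So $\psi_a$ is testable for an advocate, and $1-\psi_a$ is testable for a prosecutor. Passing from stage $j$ to stage $j+1$ changes the batch from $P_1$ to $P_\circ$. Using $P_0\preceq P_1$ in the first case and $P_1\preceq P_2$ in the second, we obtain in both cases
\begin{equation}\label{eq:mono}
\E_{j+1}\psi_a\le\E_j\psi_a+\negl.
\end{equation}

Next we claim that
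\begin{equation}\label{eq:conc}
\E_{j+1}\Delta_a=\negl.
\end{equation}
In stage $j+1$, condition on $W$ and on a balanced $I_{j+1}$. The batch is then a uniform $L$-element subset of $I_{j+1}$, and its marked rows are independent and uniform by Lemma~\ref{lem:sandwich}(i). Give each index $(p,q)$ the weight $\frac1M\sum_rv_a(W,p,r)$. By balance, the mean weight over $I_{j+1}$ is at least $\bar v_a-\eta$. Two applications of Hoeffding's inequality show that, except with probability $2\exp(-2\eta^2L)$, the mean weight over the batch is at least $\bar v_a-2\eta$ and $\hat v_a\ge\bar v_a-3\eta$. In that case $\Delta_a=0$, which proves \eqref{eq:conc}.

Combining \eqref{eq:mono} and \eqref{eq:conc},
\[\E_j\Delta_a=\E_j\bar v_a-\E_j\psi_a\le\E_j\bar v_a-\E_{j+1}\bar v_a+\negl.\]
The right-hand side telescopes, so its average over the $B/2$ values of $j$ is at most $2/B+\negl$. Every $\Delta_a$ is nonnegative, so $\Delta_{\alpha(W)}\le\sum_a\Delta_a$ however $\alpha$ is defined. Writing $\E$ for expectation in a uniformly chosen stage $j$, we conclude that
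\begin{equation}\label{eq:main}
\E[\bar v_{\alpha(W)}-\hat v_{\alpha(W)}]\le3\eta+\sum_a\E\Delta_a\le3\eta+\frac{2^{b+1}}B+\negl.
\end{equation}

\emph{The probability of winning.} The clean case is accepted with probability $\E\bar v_{\alpha(W)}$. In the backdoored case, condition on $j$, $I_j$ and the index $(p,q)$ chosen by the attacker. The modified gadget, with the trigger's row $r$ as its marked row, again has law $P_1$. So $(W^*,p,r)$ has the same law as $(W,p,r_{p,q})$ in stage $j$. If the complement of $I_j$ is balanced, then the attacker's index is within total variation distance $\eta$ of a uniform element of that complement. Given $I_j$ and all the gadgets, a random member of the batch is exactly such an element. Hence the trigger is accepted with probability at least $\E\hat v_{\alpha(W)}-\eta-\negl$. By \eqref{eq:main}, the strategy wins with probability at most
\[\frac12+\frac12\left(4\eta+\frac{2^{b+1}}B+\frac2M\right)+\negl.\]
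Since $2^{b+1}/B\le4n^{5\kappa}S^{-\gamma}\le4\eta$, this proves (a).

For (b), there is no prover, so $v_a$ is approximated by deterministic circuits and $\Delta_a$ is itself testable. Then $P_1\preceq P_2$ and \eqref{eq:conc} give $\E_j\Delta_a=\negl$. There are polynomially many values of $a$, so the sum in \eqref{eq:main} is negligible, and we finish as before.

For (c), use a single group of $L=\lfloor n^{1-2\kappa}\rfloor$ gadgets, which again fits within $n$ input bits and $S$ gates. In stage $j$, the first $j$ gadgets come from $P_\circ$ and the rest from $P_1$. The attacker picks $j\in\{0,\dots,L-1\}$ uniformly and replaces the key of gadget $j+1$. Let $\psi=v(W,1,r_{1,j+1})$, where $v$ now has no advice. The argument for \eqref{eq:mono} shows that the trigger is accepted with probability
\[\E_j\psi\ge\E_{j+1}\psi-\negl=\E_{j+1}\bar v-\negl.\]
The clean case is accepted with probability $\E_j\bar v$. Averaging over $j$, the strategy wins with probability at most $\frac12+\frac1{2L}+\frac1M+\negl=\frac12+O(n^{\gamma-1})$.
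\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The role of the assumption}

Theorem~\ref{thm:lower} needs some assumption about nondeterministic computation, because its conclusion implies that $\mathsf{NP}\ne\mathsf{coNP}$. That separation is not known to follow from one-way functions and obfuscation.

\begin{corollary}
If $\mathsf{NP}=\mathsf{coNP}$, then Theorem~\ref{thm:upper}(a) holds with no trusted bits.
\end{corollary}

\begin{proof}
Given $\rho$, the statement that $f'$ has no $(\ell+1)$-certificate is in $\mathsf{coNP}$, and so it has a short proof. Let the prover choose $\ell\le s$, and require this proof unless $\ell=s$. By Lemma~\ref{lem:cert}(i), this forces $\ell\ge\Lambda(f)$, so a prover in the wrong fails. A prover in the right succeeds by choosing the largest $\ell\le s$ for which a certificate exists.
\end{proof}

The same statement also has an interactive proof with polynomially many rounds \citep{lfkn}. So our lower bound concerns certificates, and does not extend to unlimited interaction with an unbounded prover.

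The distributions in our attack are designed by the attacker, and their inputs carry ciphertexts. The game permits this, but it leaves a natural case open.

\begin{question}
Does Theorem~\ref{thm:lower} hold when $\D$ must be uniform on $\zo^n$? In particular, can a prosecutor always prove that a trigger is present in that case?
\end{question}

Our honest provers solve $\mathsf{NP}$ search problems, and the trusted number comes from a counting problem. It would also be interesting to find classes for which a trainer can produce certificates efficiently, even though an outsider cannot.

\subsection{Implications for AI alignment}

One proposal for overseeing a model is to require an explanation of its usual behavior, and to flag inputs that the explanation does not cover. In the worst case, Theorem~\ref{thm:lower} rules this out for every efficiently checkable format of explanation, if the attacker may write the explanation after seeing the trigger. Theorem~\ref{thm:upper} shows that little is missing. It is enough to know how good the best explanation is, or to have a rival who will supply a better one when it exists. These are statements about unbounded provers and contrived models, and they do not show that either outcome is typical of trained networks.

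\section{Conclusion}

Nearly all of the work of backdoor defense can be delegated to an untrusted party. What remains is one number of about $\log s$ bits, which measures how many functions in the class approximate the model. Under Assumption $\mathsf R$, essentially none of these bits can be saved with a single certificate, whichever side it argues for. Two opposing certificates make all of them unnecessary.

\appendix

\section{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

Let $\zeta=\kappa/(2C)$, and call a string in $\zo^M$ \emph{easy} if it is the truth table of a circuit of size at most $M^\zeta$. We take $n=\lfloor M^{1/C}\rfloor$, so that $n^C\le M\le(2n)^C$, and polynomials in $n$ and in $M$ are interchangeable. We write $U$ for a uniform distribution, and $\mathbf 1[\cdot]$ for an indicator.

\subsection{Pseudorandom pads}

\begin{lemma}\label{lem:pads}
Assume $\mathsf R$. Along some infinite set of powers of two $M$, there are distributions $G$ on easy strings with $U\preceq G$.
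\end{lemma}

\begin{proof}
Fix an integer $t\ge1$, and let $\xi=M^{-t}$. Suppose that for every distribution $G$ on easy strings, some test $\psi$ of size at most $M^t$ has $\E_U\psi-\E_G\psi>\xi$. By the minimax theorem, some convex combination $\bar\psi$ of these tests satisfies $\bar\psi(y)<\nu-\xi$ for all easy $y$, where $\nu=\E_U\bar\psi$. In particular $\nu>\xi$. By Hoeffding's inequality and a union bound, some average $\tilde\psi$ of $O(M/\xi^2)$ of the tests is within $\xi/4$ of $\bar\psi$ on all of $\zo^M$.

The set $A=\{y:\tilde\psi(y)\ge\nu-3\xi/4\}$ contains no easy string. It has a nondeterministic circuit of size $M^{O(t)}$, which guesses a witness for each test. Also
\[\nu-\xi/4\le\E_U\tilde\psi\le\Prob_U(A)+\nu-3\xi/4,\]
so $A$ has density at least $\xi/2$. By $\mathsf R$, this is impossible for infinitely many $M$.

We can therefore choose $M_1<M_2<\cdots$ such that, at length $M_t$, some $G$ satisfies $\E_U\psi\le\E_G\psi+M_t^{-t}$ for all tests of size at most $M_t^t$. Along this sequence, $U\preceq G$.
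\end{proof}

To \emph{pad} a string in $\zo^M$ is to XOR it with a fresh sample from $G$. The circuit for that sample removes the pad from any given row.

\subsection{Encoding a row}

Let $\lambda=3\log M$. We use strings made of $2\lambda$ blocks $Y_{i,e}$ of equal length $\mathrm{poly}(\lambda)$, where $i\in[\lambda]$ and $e\in\zo$. For $\tau\in\zo^\lambda$, the blocks $Y_{1,\tau_1},\dots,Y_{\lambda,\tau_\lambda}$ are called \emph{$\tau$-active}. When such strings form the rows of a table, we use the same word for the columns of bits that make up these blocks. The next lemma is an instance of the construction of \citet{fkn}, and we include its proof for completeness.

\begin{lemma}\label{lem:code}
There are distributions $\Code(u,\mu)$ on such strings, for $u\in\zo^\lambda$ and $\mu\in\zo$, and distributions $\Sigma_0,\Sigma_1$ on $\lambda$-tuples of blocks, with the following properties. For every $\tau$, the $\tau$-active blocks of $\Code(u,\mu)$ have law $\Sigma_{\mu\oplus\mathbf1[\tau=u]}$. A circuit of size $\mathrm{poly}(\lambda)$ decodes the bit $o$ from any sample of $\Sigma_o$.
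\end{lemma}

\begin{proof}
On $\Omega=\mathbb Z_{\lambda+1}\times\zo$, define the permutation $\theta(z,\mu)=(z+1,\mu)$ and the coloring $\chi(z,\mu)=\mu\oplus\mathbf1[z=0]$, whose two color classes have equal size. Draw independent uniform permutations $\sigma_0,\dots,\sigma_\lambda$ of $\Omega$, and let block $Y_{i,e}$ contain $\sigma_i\theta^{e\oplus u_i}\sigma_{i-1}^{-1}$. Let $Y_{1,0}$ and $Y_{1,1}$ also contain the starting point $\sigma_0(0,\mu)$ and the coloring $\chi\circ\sigma_\lambda^{-1}$. Fill the other blocks with zeros to the same length.

To decode, apply the $\tau$-active permutations to the starting point in order, and output the color of the end point. The end point is $\sigma_\lambda(z,\mu)$, where $z$ is the Hamming distance between $\tau$ and $u$, so the output is $o=\mu\oplus\mathbf1[\tau=u]$.

For fixed $\sigma_\lambda$, the map from $(\sigma_0,\dots,\sigma_{\lambda-1})$ to the $\tau$-active permutations is a bijection. So these permutations are uniform and independent of $\sigma_\lambda$. The coloring and the end point are functions of $\sigma_\lambda$. They are distributed as a uniform coloring with equal classes and a uniform point of color $o$. The end point and the permutations determine the starting point. Hence the law of the active blocks depends only on $o$.
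\end{proof}

\subsection{Encrypting a column}

We define two randomized encryptions of a column $y\in\zo^M$. Each is a table with $M$ rows.
\begin{itemize}
\item $\Enc(y)$: Choose $\tau\in\zo^\lambda$ uniformly. Independently for each row $r$, draw the $\tau$-active blocks from $\Sigma_{y_r}$. Pad each $\tau$-active column, and fill the other columns with uniform bits.
\item $\Enc'(y)$: Choose $z\in\zo^\lambda$ uniformly. Independently draw each row $r$ from $\Code(z\oplus\langle r\rangle,y_r)$, where $\langle r\rangle\ne0$ is the $\lambda$-bit expansion of $r\in\{1,\dots,M\}$. Pad every column.
\end{itemize}
The \emph{decryption key} of $\Enc(y)$ consists of $\tau$ and the circuits for the pads. It yields a circuit of size $M^\zeta\mathrm{poly}(\lambda)$ that recovers $y_r$ from $r$ and row $r$.

\begin{lemma}\label{lem:enc}
If $y$ and $y'$ differ in at most one position, then $U\preceq\Enc(y)\preceq\Enc'(y')$ as distributions on tables, uniformly in $y$ and $y'$.
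\end{lemma}

\begin{proof}
Replacing the pads in $\Enc(y)$ by uniform strings gives a uniform table. So the first relation follows from Lemma~\ref{lem:pads}.

For the second, let $w=\langle r\rangle$ if $y$ and $y'$ differ at $r$, and let $w=0$ if they are equal. In $\Enc'(y')$, put $\tau=z\oplus w$, which is uniform. Given $z$, and before padding, the $\tau$-active blocks of each row $r'$ have law $\Sigma_o$ with
\[o=y'_{r'}\oplus\mathbf1[w=\langle r'\rangle]=y_{r'},\]
independently across rows. So replacing the pads on the remaining columns by uniform strings gives exactly $\Enc(y)$. Lemma~\ref{lem:pads} again gives the relation.
\end{proof}

\subsection{The three distributions}

Draw $u_1,\dots,u_M\in\zo^\lambda$ and $\mu_1,\dots,\mu_M\in\zo$ independently and uniformly. Let $Y$ be the table whose rows are drawn independently from $\Code(u_r,\mu_r)$. Encrypt each column of $Y$ independently with $\Enc$, and place the results side by side to form $T$.

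For $\tau\in\zo^\lambda$, let $K[\tau]$ be the circuit that decrypts the $\tau$-active columns of $Y$ in the given row and then decodes them. It is built from $\tau$ and the decryption keys of those columns alone. On row $r$ it outputs $\mu_r\oplus\mathbf1[\tau=u_r]$. The rows of $T$ have length $\mathrm{poly}(\lambda)$, and $K[\tau]$ has size $M^\zeta\mathrm{poly}(\lambda)\le(2n)^{\kappa/2}\mathrm{poly}(\log n)$. Both are at most $n^\kappa$ for large $n$.

Let $K_r=K[u_r]$, and let $P_1$ be the law of $(T,K_r,r)$ for an independent uniform $r$. The strings $u_r$ are distinct except with probability $M^2/2^\lambda=1/M$, and then $K_r$ and $K_{r'}$ disagree on exactly the rows $r$ and $r'$. This proves (ii).

For $P_0$ and $P_2$, draw $Y$ as above, and draw $\tau$ and $r$ uniformly and independently. Encrypt the $\tau$-active columns of $Y$ with $\Enc$. In place of the encryption of each remaining column, use a uniform table for $P_0$, and use its encryption under $\Enc'$ for $P_2$. Output the resulting table, the key $K[\tau]$ and the row $r$. Property (i) is immediate.

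For (iii), note that $P_1$ can also be sampled by drawing $\tau$ and $r$ first and setting $u_r=\tau$. Given $\tau$ and $r$, the rows of $Y$ are independent, and those other than $r$ have the same law in all three experiments. The $\tau$-active blocks of row $r$ also have the same law in all three, namely $\frac12(\Sigma_0+\Sigma_1)$, by Lemma~\ref{lem:code} and the uniformity of $\mu_r$. We can therefore couple the experiments so that their tables $Y$ differ only in the inactive blocks of row $r$, and so that they share the encryptions and decryption keys of all active columns. In particular, they share $K[\tau]$.

Condition on $\tau$, $r$, the tables $Y$, and these shared encryptions and keys. What remains is one independent table for each inactive column. Its law is $U$ under $P_0$, $\Enc(y)$ under $P_1$ and $\Enc'(y')$ under $P_2$, where $y$ and $y'$ differ at most in position $r$. Applying Lemma~\ref{lem:enc} to one column at a time, and then averaging over the conditioning, gives $P_0\preceq P_1\preceq P_2$.\qed

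\end{document}
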